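\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\trans{^\mathrm{T}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\wh{\widehat}
\def\z{\mathbf{z}}
\def\Z{\mathbf{Z}}
\def\bb{\boldsymbol{\beta}}
\def\0{\mathbf{0}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\ex{\mathcal{E}}
\def\kl{\mathrm{kl}}
\def\KL{\mathrm{KL}}
\def\eps{\epsilon}
\def\done{\hfill$\blacksquare$}

\title{Dimension-free measurement budgets from positive-only surrogates: minimax logistic risk prediction with Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk prediction studies often have covariates and a positive-only surrogate for $N$ subjects, but can measure the true response for only $C$ of them. Without a surrogate, a dense model with $d$ covariates needs a budget much larger than $d$. We show that a surrogate can remove this requirement even when its sensitivity depends on the covariates in an arbitrary unknown way, provided its overall sensitivity is bounded below. For a correctly specified logistic model with bounded parameters and Gaussian covariates, the minimax excess cross-entropy over all sequential designs and all predictors is of order
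\[
\min\{d/C,\ C^{-1/2}+L^{-1}\},\qquad L=\log(2+N/d),
\]
where the lower bound assumes $\log N\le\min(d,e^{\sqrt C})$. Consistent prediction is therefore possible whenever $N/d\to\infty$ and $C\to\infty$, however slowly. When $L\to\infty$ and $L^2\ll C\ll dL$, we find the exact leading constant, and simple random sampling attains it. The main tool is a screening algorithm that uses no measured responses and applies to any finite model class. For the logistic model it takes exponential time, so we also give a polynomial-time method that needs a larger cohort. Further results cover false positives and independent bounded covariates, the latter at the cost of a factor $\log d$ in the budget.
\end{abstract}

\section{Introduction}

In electronic health record studies, the limiting resource is usually chart review. Covariates are recorded for every patient, and a diagnostic code confirms some of the cases, but the disease status of everyone else must be established by hand. A study may have thousands of covariates and be able to afford a few hundred reviews. Its feasibility then depends on how much of the work the diagnostic code can do.

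Optimal subsampling methods decide where such a budget should be spent \citep{wang2018,zhang2021}. For positive-only surrogates, \citet{lee2023} derived a design for the prediction mean squared error, and \citet{park2026} derived one for the cross-entropy loss. These analyses keep the number of covariates $d$ fixed and improve the constant in a risk of order $d/C$, where $C$ is the budget. \citet{park2026} name high-dimensional covariates as a remaining difficulty. Up to logarithms, the optimal rates of \citet{fu2026} for active sampling of rare outcomes are also no better than $d/C$. Larger gains have been obtained from structural assumptions, such as a sensitivity that does not depend on the covariates \citep{elkan2008,zhang2020}, or sparsity combined with a working model involving the surrogate \citep{zhang2022,hou2023}.

We consider the setting in which none of these assumptions is available. The regression coefficients are dense. The surrogate detects at least a fixed fraction of all cases, but it may select them in any way and may miss whole subpopulations. Write $p(\z)$ for the risk and $q(\z)$ for the probability of a positive surrogate. Even with $q$ known, measuring a surrogate-negative subject gives Fisher information $p(1-p)/(1-q/p)$ about the log odds. This suggests that an imperfect surrogate is worth only a constant factor. In high dimensions the suggestion is misleading, because it ignores the inequality $q\le p$. Every candidate risk function must lie above $q$, and with Gaussian covariates the pointwise minimum of many separated logistic functions has a small mean. Hence only a bounded number of separated candidates can survive, whatever the dimension, and the measured responses only have to choose among them.

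We make three contributions. First, we give an algorithm that exploits this inequality in finite samples, for any finite model class and any known covariate distribution (Theorem \ref{th:general}). Second, for the logistic model with bounded parameters and Gaussian covariates, we determine the minimax rate jointly in $N$, $C$ and $d$, unless $N$ is exponentially large in $d$ or doubly exponential in $\sqrt C$ (Theorem \ref{th:rate}). Over a wide range of budgets we also determine the exact constant (Theorem \ref{th:constant}). The lower bounds hold for all sequential designs and all predictors. Third, we quantify the effects of false positives, discrete covariates and limited computing time (Theorems \ref{th:false}--\ref{th:poly}).

The closest earlier work is in robust statistics. \citet{charikar2017} proposed building a list from untrusted data and selecting from it with a few trusted observations. \citet{chen2025} used Sudakov minoration to show that a Gaussian mean can be located within $\eps$ by a list of size $\exp\{O(\eps^{-2})\}$ when a fixed fraction of the sample is clean, so that $O(\eps^{-4})$ trusted observations suffice. Our results follow the same principle in a different model. There an adversary adds observations, whereas here it hides cases and the analyst chooses whom to verify. Logarithmic rates are also known for Gaussian mean estimation with data missing not at random, when the probability of being observed is bounded below at every point \citep{ma2024,verchand2026,diakonikolas2026}. We assume no pointwise bound. To our knowledge, the screening algorithm, the minimax rate for this problem and its exact constant are new.

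Section \ref{sec:methods} presents the method and the minimax theory. Section \ref{sec:ext} gives the three extensions, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Proposed methods}\label{sec:methods}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$y_i,\ s_i,\ \z_i$ & Binary response, binary surrogate, covariates\\
$N,\ C,\ d$ & Cohort size, measurement budget, number of covariates\\
$L$ & $\log(2+N/d)$\\
$p(\z),\ q(\z)$ & $\Pr(Y=1\mid\z)$ and $\Pr(S=1\mid\z)$\\
$\nu$ & Lower bound on the overall sensitivity $\Pr(S=1\mid Y=1)$\\
$\sigma(x)$ & $1/(1+e^{-x})$\\
$\ell_\theta(\z),\ p_\theta(\z)$ & $\alpha+\bb\trans\z$ and $\sigma\{\ell_\theta(\z)\}$, for $\theta=(\alpha,\bb)$\\
$\kl(a,b)$ & Kullback--Leibler divergence between Bernoulli laws\\
$\ex(p,f)$ & Excess cross-entropy of the predictor $f$\\
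\bottomrule
\end{tabular}
\caption{Main notation}
\label{tab:symbols}
\end{table}

Table \ref{tab:symbols} lists the notation. The triples $(\z_i,s_i,y_i)$, $i=1,\dots,N$, are independent copies of $(\Z,S,Y)$. The surrogate is \emph{positive-only} if $S\le Y$. A \emph{procedure} sees all pairs $(s_i,\z_i)$, measures at most $C$ responses, and returns a function $\wh p$ with values in $[0,1]$. It may be randomized, and each measurement may be chosen in light of the earlier ones. Throughout, $N\ge2$ and $1\le C\le N$.

As in the simulations of \citet{park2026}, the goal is to predict $Y$ from $\Z$. For a future observation $(Y^*,\Z^*)$, put
\begin{align*}
Q(f)&=-\E\big[Y^*\log f(\Z^*)+(1-Y^*)\log\{1-f(\Z^*)\}\big],\\
\ex(p,f)&=Q(f)-Q(p)=\E\,\kl\{p(\Z^*),f(\Z^*)\}.
\end{align*}

\subsection{Screening-based risk prediction model}

Let $\F$ be a finite class of candidate risk functions. If a set $T\subset\F$ satisfies $\E\min_{f\in T}f(\Z)<\Pr(S=1)$, then some member of $T$ fails to lie above $q$. The data must decide which one, and $q$ is too arbitrary to be estimated.

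Algorithm \ref{alg:screen} is given a family $\T$ of such sets, each of size $M$. It keeps a weight for every candidate and divides the weights among the sets in $\T$. For each new subject it bets against the member of each set that predicts the lowest risk. It combines multiplicative weights \citep{littlestone1994} with testing by betting \citep{shafer2021}. We call a subset of $\F$ \emph{free} if it contains no member of $\T$. The decomposition in step (b) is found greedily: while the support of the remaining weight contains some $T\in\T$, subtract the largest possible multiple of $1_T$.

\begin{algorithm}[t]
\caption{Surrogate screening}\label{alg:screen}
\begin{algorithmic}
\State \textbf{Input data}: $\{(s_t,\z_t):t=1,\dots,n\}$.
\State \textbf{Input model}: $\F$, a family $\T$ of $M$-element subsets, $\gamma\in(0,1/4]$, $\delta\in(0,1)$.
\State \textbf{Output}: $\lceil8\log(1/\delta)\rceil$ free subsets of $\F$.
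\State \textbf{Do}:
\State (a) Set $\lambda=\gamma/4$, $\rho=\lambda\gamma/M$ and $W_0\equiv1$.
\State (b) For $t=1,\dots,n$, write $W_{t-1}=\sum_{T\in\T}\mu_t(T)1_T+U_t$, where $\mu_t,U_t\ge0$ and the support of $U_t$ is free. Let $f_{T,t}$ be the first minimizer of $f(\z_t)$ over $f\in T$, and set
\[
W_t(f)=W_{t-1}(f)-\lambda\{s_t-f(\z_t)-\gamma\}\sum_{T:\,f_{T,t}=f}\mu_t(T)-\rho\,U_t(f).
\]
\State (c) Draw $\lceil8\log(1/\delta)\rceil$ independent uniform indices $t$ and return the supports of these $U_t$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:two} then spends the budget on a simple random sample and combines the survivors by the progressive mixture rule \citep{yang1999}.

\begin{algorithm}[t]
\caption{Two-step procedure}\label{alg:two}
\begin{algorithmic}
\State \textbf{Input data}: $\{(s_i,\z_i):i=1,\dots,N\}$ and a budget $C$.
\State \textbf{Output}: A predictor $\wh p$.
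\State \textbf{Do}:
\State (a) Run Algorithm \ref{alg:screen} on the first $N-C$ subjects.
\State (b) Replace each returned set by a small approximating set, as specified in the proofs. Let $\mathcal L$ consist of these functions and the constant $1/2$.
\State (c) Measure the responses of the last $C$ subjects. Let $\wh p_t$ be the average of $\mathcal L$ weighted by the likelihood of the first $t$ of them.
\State (d) Return $\wh p=(C+1)^{-1}\sum_{t=0}^C\wh p_t$.
\end{algorithmic}
\end{algorithm}

Let $m(\eps,u)$ be the largest size of a set $T\subset\F$ whose members are pairwise at least $\eps$ apart in $L_2(P_\Z)$ and which satisfies $\E\min_{f\in T}f(\Z)\ge u$. The next theorem shows that the logarithm of this number governs the budget. The size of $\F$ enters only the requirement on the cohort.

\begin{theorem}\label{th:general}
Let $\F$ be finite and let the distribution of $\Z$ be known. Consider all laws with $p\in\F$, $S\le Y$ and $\Pr(S=1)\ge u$. Let $0<\eps\le1/2$, $0<\gamma\le1/4$ and $2\gamma<u$.
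\begin{enumerate}
\item[(i)] Put $M=m(\eps,u-2\gamma)+1$ and $k=\lceil8\log(3/\eps)\rceil$. If $N-C\ge16M\gamma^{-2}\log(9|\F|/\eps^2)$, then under every such law Algorithm \ref{alg:two} satisfies
\[
\E\,\ex(p,\wh p)\le9\eps+\frac{\log(kM)}{C}.
\]
\item[(ii)] If $2^{C+1}\le m(\eps,u)$, then for every $N$, every procedure has $\E\,\ex(p,\wh p)\ge\eps^2/4$ under some such law.
\end{enumerate}
\end{theorem}

\subsection{Minimax prediction risk}

Fix $a_1\le a_2$, $B>0$ and $\nu\in(0,1)$. We impose the following conditions.
\begin{enumerate}
\item[(C1)] $\Z\sim N(\0,\mathbf I_d)$.
\item[(C2)] $p=p_\theta$ for some $\theta\in\Theta=\{(\alpha,\bb):a_1\le\alpha\le a_2,\ \|\bb\|_2\le B\}$.
\item[(C3)] $S\le Y$ and $\Pr(S=1\mid Y=1)\ge\nu$.
\end{enumerate}
Condition (C2) bounds the mean and variance of the log odds and involves no sparsity. Condition (C3) restricts only the average of $\Pr(S=1\mid Y=1,\Z)$ among cases. Define
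\[
R(N,C,d)=\inf\sup\E\,\ex(p,\wh p),
\]
with the infimum over all procedures and the supremum over all laws satisfying (C1)--(C3). From now on, $K$ denotes a positive constant that depends only on $a_1,a_2,B,\nu$ and may change between occurrences.

\begin{theorem}\label{th:rate}
Let $r=\min\{d/C,\ C^{-1/2}+L^{-1}\}$. Under Conditions (C1)--(C3), $R(N,C,d)\le Kr$. If in addition $\log N\le\min(d,e^{\sqrt C})$, then $R(N,C,d)\ge r/K$.

If (C3) is replaced by $S\equiv0$ and $\log N\le d$, the minimax risk is at least $\min(1,d/C)/K$.
\end{theorem}

Thus the risk tends to zero whenever $C\to\infty$ and $N/d\to\infty$, however large $d$ is relative to $C$. For $L\ll d$, the learning curve has three parts. The risk falls like $C^{-1/2}$ until $C$ is of order $L^2$, stays at order $1/L$ until $C$ is of order $dL$, and then falls like $d/C$. With the surrogate, order $L^2$ measurements achieve what takes order $dL$ measurements without it.

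The middle part can be described exactly. For $\theta\in\Theta$, define $w(\theta)>0$ and $\kappa(\theta)$ by
\[
\E\,\sigma\{\ell_\theta(\Z)-w(\theta)\}=\nu\,\E\,p_\theta(\Z),\qquad
\kappa(\theta)=\tfrac14\,w(\theta)^2\,\E\big[p_\theta(\Z)\{1-p_\theta(\Z)\}\big].
\]
In words, $w(\theta)$ is the shift in log odds that multiplies the prevalence by $\nu$. Both quantities are continuous functions of $(\alpha,\|\bb\|_2)$ alone. Let $\kappa^*=\max_\Theta\kappa$.

\begin{theorem}\label{th:constant}
Assume Conditions (C1)--(C3). If $N/d\to\infty$, $C/L^2\to\infty$ and $C/(dL)\to0$, then
\[
R(N,C,d)=\frac{\kappa^*+o(1)}{\log(N/d)}.
\]
This value is attained by a version of Algorithm \ref{alg:two}, which measures a simple random sample.
\end{theorem}

\begin{remark}
In the range of Theorem \ref{th:constant}, neither a pilot sample nor any sequential design can improve the leading term of the minimax risk. It depends on the cohort size and the sensitivity, and not on the budget. For a sense of scale, prevalence $0.2$, sensitivity $0.4$ and $\bb=\0$ give $w\approx1.06$ and $\kappa\approx0.045$. The exact constant relies on the fact that Algorithm \ref{alg:screen} needs a cohort only linear in $M$.
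\end{remark}

\begin{remark}\label{rem:cov}
The bound $K(C^{-1/2}+L^{-1})$ and Theorem \ref{th:constant} remain valid if only an unknown invertible affine image of $\Z$ is observed. They therefore cover Gaussian covariates with unknown mean and covariance.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{When the surrogate has false positives}

\citet{park2026} found their method robust to false positives in simulations with $C$ much larger than $d$. The situation is different when $C\ll d$. For $\eta\in[0,1)$, let $R_\eta$ be the minimax risk when the requirement $S\le Y$ in (C3) is weakened to $\Pr(S=1,Y=0)\le\eta$. Any subject may be measured, including those with $s_i=1$. Put
\[
L_\eta=\log\{2+(\eta+d/N)^{-1}\}.
\]

\begin{theorem}\label{th:false}
We have $R_\eta\le K(C^{-1/2}+L_\eta^{-1})$. If $L_\eta\to\infty$, $C/L_\eta^2\to\infty$ and $C/d\to0$, then $L_\eta R_\eta\to\kappa^*$. If $\eta>0$ is fixed and $C/d\to0$, then $\liminf R_\eta>0$, however large $N$ is.
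\end{theorem}

A false-positive mass $\eta$ therefore limits the useful cohort size to about $d/\eta$.

\subsection{When covariates are discrete}

\begin{theorem}\label{th:discrete}
Assume (C2) and (C3). Let $\Z$ have a known distribution with independent coordinates of mean zero and variance one, each either standard normal or bounded in absolute value by $b_0\ge1$. Then some procedure satisfies
\[
\E\,\ex(p,\wh p)\le K\left[\left\{\frac{\log(2d)}{C}\right\}^{1/2}+\frac1L\right],
\]
where $K$ may also depend on $b_0$. If $\Z$ is uniform on $\{-1,1\}^d$ and $2^{C+1}\le d$, the minimax risk is at least $1/K$ for every $N$.
\end{theorem}

The second statement shows that the factor $\log d$ cannot be dropped for binary covariates.

\subsection{When computing time is limited}

The procedures above enumerate a net of $\Theta$ and take time exponential in $d$. This can be avoided with a larger cohort. We form the empirical correlations of $S$ with the Hermite tensors of $\Z$ up to degree $k$, keep the $2^k$ leading singular directions, and fit the model in their span. This kind of dimension reduction was used by \citet{diakonikolas2021} and \citet{chen2025}. Here the inequality $q\le p$ forces $\bb$ to lie near the span.

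\begin{theorem}\label{th:poly}
Assume (C1)--(C3). Let $k\ge1$ be an integer and $N\ge2k(4d)^k$. Then this procedure satisfies $\E\,\ex(p,\wh p)\le K(1/k+2^k/C)$. For fixed $k$, it uses one singular value decomposition of a matrix computable in polynomial time, and one convex program in at most $2^k+1$ variables.
\end{theorem}

Hence any fixed accuracy is attainable in polynomial time with a budget that does not depend on $d$.

\section{Discussion}\label{sec:discussion}

We have determined what a positive-only surrogate is worth for logistic risk prediction with Gaussian covariates, when only its overall sensitivity is controlled. It moves the dependence on the dimension from the measurement budget to the cohort size. The gain comes from the inequality $q\le p$, which a comparison of asymptotic variances does not use.

The results have limits. The worst-case risk decreases only logarithmically in $N/d$, although the lower bounds show that this cannot be improved without further assumptions or a budget of order $dL$. The argument needs the model to be correct, particularly where it predicts low risks. The results are theoretical, and we have not studied numerical performance. Three questions remain open: the exact constants outside the range of Theorem \ref{th:constant}, where the sampling design may matter; the rate for dependent non-Gaussian covariates; and the best rate attainable in polynomial time.

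\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

Norms of vectors are Euclidean. We use $2(a-b)^2\le\kl(a,b)\le(a-b)^2/\{b(1-b)\}$. Taylor expansion of $\log(1+e^x)$ gives
\begin{align}\label{eq:taylor}
\kl\{\sigma(x),\sigma(y)\}\le\tfrac18(x-y)^2,\qquad
\big|\kl\{\sigma(x),\sigma(y)\}-\tfrac12\sigma'(x)(x-y)^2\big|\le|x-y|^3.
\end{align}
The second bound also holds with $\sigma'(y)$ in place of $\sigma'(x)$. Under (C1), two Gaussian integrations by parts give, for any vector $e$,
\begin{align}\label{eq:stein}
\E\{\sigma'(\ell_\theta)(e\trans\Z)^2\}=\|e\|^2\,\E\sigma'(\ell_\theta)+(e\trans\bb)^2\,\E\sigma'''(\ell_\theta).
\end{align}
In lower bounds, a pair $(p,q)$ specifies the law $Y=1\{U\le p(\Z)\}$, $S=1\{U\le q(\Z)\}$, with $U$ uniform on $[0,1]$ and independent of $\Z$.

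\subsection{Proof of Theorem \ref{th:general}}

\begin{lemma}\label{lem:screen}
Suppose that $\E\min_{f\in T}f(\Z)\le\Pr(S=1)-2\gamma$ for all $T\in\T$, and that $f^*\in\F$ satisfies $\E(q-f^*)_+\le\gamma/(4M)$. If $n\ge16M\gamma^{-2}\log(|\F|/\delta^2)$, then with probability at least $1-3\delta$ one of the sets returned by Algorithm \ref{alg:screen} contains $f^*$.
\end{lemma}

\noindent\emph{Proof.} Each step changes each weight by a fraction at most $5\lambda/4+\rho<1$, so the weights stay positive. Write $|W|=\sum_fW(f)$, and let $\E_t$ denote expectation given the first $t-1$ subjects. These subjects determine $\mu_t$ and $U_t$. Summing the update over $f$,
\begin{align*}
|W_{t-1}|-\E_t|W_t|
&=\lambda\sum_T\mu_t(T)\,\E\Big\{S-\min_{f\in T}f(\Z)-\gamma\Big\}+\rho|U_t|\\
&\ge\rho\Big\{M\sum_T\mu_t(T)+|U_t|\Big\}=\rho|W_{t-1}|.
\end{align*}
By Markov's inequality, with probability at least $1-\delta$,
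\begin{align}\label{eq:total}
W_n(f^*)\le|W_n|\le|\F|e^{-\rho n}/\delta.
\end{align}

Next, $W_t(f^*)/W_{t-1}(f^*)=1-\lambda g_tX_t-\rho u_t$. Here $X_t=s_t-f^*(\z_t)-\gamma$, the number $g_t\in[0,1]$ depends only on the past and $\z_t$, and $u_t=U_t(f^*)/W_{t-1}(f^*)\in[0,1]$. Since $1-\lambda g_tX_t\ge1/2$ and $\rho\le1/4$,
\[
1-\lambda g_tX_t-\rho u_t\ge(1-\lambda g_tX_t)(1-2\rho u_t)\ge(1-\lambda g_tX_t)e^{-4\rho u_t}.
\]
Using $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$, together with $|X_t|\le5/4$ and $25\lambda/8\le\gamma$,
\[
\E_t(1-\lambda g_tX_t)^{-1}\le1+\lambda\E(q-f^*)_+-\lambda\gamma\,\E_tg_t+\tfrac{25}{8}\lambda^2\,\E_tg_t\le1+\rho/4.
\]
Let $n^*$ be the number of $t$ with $U_t(f^*)>0$. By Markov's inequality again, with probability at least $1-\delta$,
\[
W_n(f^*)\ge\delta\exp(-\rho n/4-4\rho n^*).
\]
Combined with \eqref{eq:total}, this gives $4\rho n^*\ge3\rho n/4-\log(|\F|/\delta^2)\ge\rho n/2$, because $\rho=\gamma^2/(4M)$. Hence $n^*\ge n/8$, and step (c) misses all these indices with probability at most $\delta$.\done

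\medskip
We also use the standard bound for the progressive mixture: conditionally on $\mathcal L$,
\begin{align}\label{eq:mixture}
\E\,\ex(p,\wh p)\le\min_{f\in\mathcal L}\ex(p,f)+\frac{\log|\mathcal L|}{C+1}.
\end{align}
To see it, add one more independent pair. The product over $t=0,\dots,C$ of the probability that $\wh p_t$ assigns to response $t+1$ equals the average likelihood over $\mathcal L$. This is at least $1/|\mathcal L|$ times the likelihood of any member. Take logarithms and expectations, and use the convexity of $Q$.

For part (i), take $\delta=\eps/3$ and let $\T$ consist of all $M$-element sets with $\E\min_Tf\le u-2\gamma$. By the choice of $M$, every $\eps$-separated set of size $M$ belongs to $\T$. A maximal $\eps$-separated subset of a free set therefore has fewer than $M$ members, and it is an $\eps$-net of that set. In step (b) of Algorithm \ref{alg:two}, use these nets with values clipped to $[\eps,1-\eps]$. Then $|\mathcal L|\le kM$. By Lemma \ref{lem:screen} with $f^*=p$, with probability at least $1-\eps$ some $f\in\mathcal L$ is within $2\eps$ of $p$ in $L_2$. For this $f$, $\ex(p,f)\le4\eps^2/\{\eps(1-\eps)\}\le8\eps$. Otherwise we use $\ex(p,1/2)\le\log2$. Now \eqref{eq:mixture} proves (i).

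For part (ii), let $T$ attain $m(\eps,u)$. Take $q=\min_Tf$ and draw $p$ uniformly from $T$. The pairs $(s_i,\z_i)$ are then independent of $p$. Given these pairs and its random seed, the procedure has at most $2^C$ possible outputs. Each output is at distance less than $\eps/2$ from at most one member of $T$. So with probability at least $1/2$ the distance from $\wh p$ to $p$ is at least $\eps/2$, and then $\ex(p,\wh p)\ge\eps^2/2$.\done

\subsection{Proof of the upper bounds in Theorems \ref{th:rate}--\ref{th:false}}

In all upper bounds we may assume $C\le N/2$. Replacing $C$ by $\min(C,\lfloor N/2\rfloor)$ loses at most a factor of three, and in the statements with exact constants $C/N\to0$.

The first lemma converts a packing distance into a covering radius without losing a factor $\sqrt2$. Its averaging step resembles that of \citet{badoiu2003}.

\begin{lemma}\label{lem:cover}
Let $X$ be a finite subset of a sphere centered at the origin, with no $M$ points pairwise at least $\sqrt2\eps$ apart. For $\zeta\in(0,1)$ there is a set $V$ with $|V|\le M^{2+2/\zeta^2}$ such that each $x\in X$ has some $c\in V$ with
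\begin{align}\label{eq:center}
\|x-c\|^2\le(1+\zeta)\eps^2,\qquad0\le x\trans(x-c)\le\eps^2.
\end{align}
\end{lemma}

\noindent\emph{Proof.} Let $V_0$ be a maximal $\sqrt2\eps$-separated subset of $X$. For $c\in V_j$, choose a maximal $\sqrt2\eps$-separated subset $X_c$ of $\{y\in X:\|y-c\|^2>(1+\zeta)\eps^2\}$. Obtain $V_{j+1}$ by adding to $V_j$ all points $c'=(1-\zeta/2)c+(\zeta/2)y$ with $c\in V_j$ and $y\in X_c$. Then $|V_j|\le M^{j+1}$.

Given $x$, start from $c\in V_0$ with $\|x-c\|^2<2\eps^2$. While $\|x-c\|^2>(1+\zeta)\eps^2$, there is $y\in X_c$ with $\|x-y\|^2<2\eps^2$, and we move to the corresponding $c'$. Each move gives
\[
\|x-c\|^2-\|x-c'\|^2=\tfrac\zeta2\big\{\|x-c\|^2+(1-\tfrac\zeta2)\|y-c\|^2-\|x-y\|^2\big\}\ge\tfrac12\zeta^2\eps^2.
\]
So there are at most $j=\lceil2/\zeta^2\rceil$ moves, and we take $V=V_j$. The final $c$ is a convex combination of points $y\in X$ with $\|x-y\|^2<2\eps^2$. For each of them, $x\trans(x-y)=\|x-y\|^2/2\in[0,\eps^2]$.\done

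\begin{lemma}\label{lem:upper}
For each $\zeta\in(0,1)$ there is $K_\zeta$, depending also on $a_1,a_2,B,\nu$, with the following property. If the integer $M\ge K_\zeta$ satisfies $K_\zeta M\log M\,(\eta+d/N)\le1$, then
\[
R_\eta\le\frac{(1+\zeta)^4\kappa^*}{\log M}+\frac{K_\zeta\log M}{C}.
\]
\end{lemma}

\noindent\emph{Proof.} Take a grid of pairs $(\alpha,b)$ in $[a_1,a_2]\times[0,B]$ with mesh $M^{-2}$. For each pair, write $w$ for the common value of $w(\alpha,\bb)$ on $\|\bb\|=b$, and put
\[
\eps=(1+\zeta)w/\sqrt{2\log M}.
\]
Let $\F$ consist of the functions $p_{(\alpha,\bb)}$ with $\bb$ in an $M^{-2}$-net of that sphere, chosen so that $\log|\F|\le Kd\log M$. If $b\le\eps$, put $p_{(\alpha,\0)}$ on the list; then $c=\0$ satisfies \eqref{eq:center}. Otherwise, let $\T$ consist of the $M$-element sets whose slopes are pairwise at least $\sqrt2\eps$ apart. Run Algorithm \ref{alg:screen} with $\delta=1/M$ and the value of $\gamma$ chosen below. Apply Lemma \ref{lem:cover} to the slopes in each returned set, and put every resulting $p_{(\alpha,c)}$ on the list. The same subjects are used for all grid points. Altogether $\log|\mathcal L|\le K_\zeta\log M$.

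The true $\theta$ is within $3M^{-2}$ of some net point $\theta'=(\alpha',\bb')$. We verify the hypotheses of Lemma \ref{lem:screen} at its grid point $(\alpha',b)$. First,
\begin{align}\label{eq:near}
\E(q-p_{\theta'})_+\le\eta+M^{-2},\qquad\Pr(S=1)\ge\nu\,\E p_{\theta'}-M^{-2}.
\end{align}
Second, the slopes $\bb_1,\dots,\bb_M$ of any $T\in\T$ have norm $b$ and pairwise inner products at most $b^2-\eps^2$. Slepian's inequality \citep{slepian1962} states that raising the covariances of a centered Gaussian vector, with the variances fixed, makes its minimum stochastically larger. Hence, with independent standard normal $G_0,\dots,G_M$,
\begin{align}\label{eq:slepian}
\E\min_{f\in T}f(\Z)
&\le\E\,\sigma\Big(\alpha'+\sqrt{b^2-\eps^2}\,G_0+\eps\min_{1\le j\le M}G_j\Big)\nonumber\\
&=\E\,\sigma\{\alpha'+bG_0-(1+\zeta)w\}+o(1).
\end{align}
The remainder vanishes as $M\to\infty$ uniformly over the grid, since $\min_jG_j/\sqrt{2\log M}\to-1$ in probability. By the definition of $w$ and compactness, there is $\gamma\in(0,1/4]$, free of $M$, $d$ and the grid point, such that the last expectation is at most $\nu\,\E p_{\theta'}-4\gamma$. For large $K_\zeta$, \eqref{eq:near} and \eqref{eq:slepian} give the first two hypotheses of Lemma \ref{lem:screen} with $f^*=p_{\theta'}$. Its sample size condition holds because $n\ge N/2\ge K_\zeta Md\log M/2$.

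With probability at least $1-3/M$, the list therefore contains $p_{(\alpha',c)}$ with $c$ satisfying \eqref{eq:center} for $x=\bb'$. By \eqref{eq:taylor} and \eqref{eq:stein},
\begin{align}\label{eq:approx}
\ex\{p_\theta,p_{(\alpha',c)}\}
&\le\tfrac12(1+\zeta)\eps^2\,\E\sigma'(\ell_{\theta'})+K(\eps^3+M^{-2})\nonumber\\
&\le\frac{(1+\zeta)^3\kappa^*}{\log M}+\frac{K}{(\log M)^{3/2}}.
\end{align}
On the complementary event use the constant $1/2$. The lemma follows from \eqref{eq:mixture}.\done

\begin{lemma}\label{lem:fit}
Assume (C1) and (C2), and let $V\subset\mathbb R^d$ be a fixed subspace of dimension $j$. From $C$ independent pairs $(\z_i,y_i)$, a convex program in $j+1$ variables gives $\wh\theta\in\Theta$ with
\[
\E\,\ex(p,p_{\wh\theta})\le\tfrac18\,\mathrm{dist}(\bb,V)^2+K(j+1)/C.
\]
\end{lemma}

\noindent\emph{Proof.} Write $\mathbf X=(1,\Z)$ and $\mu=\E(Y\mathbf X)$. Then $Q(p_\vartheta)=\E\log(1+e^{\vartheta\trans\mathbf X})-\vartheta\trans\mu$. This function is strongly convex on $\Theta$, because for a unit vector $e$,
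\[
\E\{\sigma'(\ell_\vartheta)(e\trans\mathbf X)^2\}\ge(\E|e\trans\mathbf X|)^2\big/\E\{1/\sigma'(\ell_\vartheta)\}\ge1/K.
\]
Let $\tilde\theta$ minimize it over $\Theta\cap(\mathbb R\times V)$. Let $\wh\theta$ be the minimizer when $\mu$ is replaced by the sample mean $\wh\mu$. With $\Pi$ the projection onto $\mathbb R\times V$,
\[
\|\wh\theta-\tilde\theta\|^2/K\le Q(p_{\wh\theta})-Q(p_{\tilde\theta})\le\|\wh\theta-\tilde\theta\|\,\|\Pi(\wh\mu-\mu)\|.
\]
The middle term is thus at most $K\|\Pi(\wh\mu-\mu)\|^2$, whose mean is at most $K(j+1)/C$. Finally $\ex(p,p_{\tilde\theta})\le\ex(p,p_{\Pi\theta})\le\mathrm{dist}(\bb,V)^2/8$ by \eqref{eq:taylor}.\done

\medskip
Lemma \ref{lem:fit} with $V=\mathbb R^d$ gives $R\le Kd/C$. Next, apply Lemma \ref{lem:upper} with $\zeta=1/2$ and $M=\lceil\exp\{\min(L_\eta/2,\sqrt C)\}\rceil$. Its conditions hold once this minimum exceeds a constant, and it gives $R_\eta\le K(C^{-1/2}+L_\eta^{-1})$. Below that constant, the predictor $1/2$ satisfies the same bound. Finally, if $L_\eta\to\infty$ and $C/L_\eta^2\to\infty$, take $M=\lfloor e^{(1-\zeta)L_\eta}\rfloor$ and then let $\zeta\to0$. This gives $\limsup L_\eta R_\eta\le\kappa^*$. Since $R_0=R$ and $L_0=L$, all upper bounds in Theorems \ref{th:rate}--\ref{th:false} are proved.\done

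\medskip
\noindent\emph{Proof of Remark \ref{rem:cov}.} It suffices to extend Lemma \ref{lem:upper}. Set aside $\lfloor N/4\rfloor$ subjects and use their sample mean and covariance to whiten the remaining covariates. Given these subjects, the whitened covariates have the form $\Z'=\mathbf m+\mathbf A\Z$, after a rotation of $\Z$ that leaves $\Theta$ unchanged. Standard Gaussian bounds \citep[Chapters 3 and 4]{vershynin2018} give, with probability at least $1-K/M$,
\[
\|\mathbf m\|+\|\mathbf A-\mathbf I_d\|_{\rm op}\le K\{(d+\log M)/N\}^{1/2}\le KM^{-1/2}.
\]
On this event the true parameter in the new coordinates is within $KM^{-1/2}$ of $\theta$, and we enlarge the grid by this amount. The first bound in \eqref{eq:near} holds with $KM^{-2}$ in place of $M^{-2}$. The second bound in \eqref{eq:near} and the bound \eqref{eq:approx} change by at most $KM^{-1/2}$. The left side of \eqref{eq:slepian} changes by at most $\E\max_j|\bb_j\trans(\Z'-\Z)|\le K(M^{-1}\log M)^{1/2}$. All these terms are absorbed by increasing $K_\zeta$.\done

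\subsection{Proof of the lower bounds in Theorems \ref{th:rate}--\ref{th:false}}

Let $\xi$ be uniform on $\{-1,1\}^d$, and let $\xi^{(j)}$ be $\xi$ with coordinate $j$ reversed. Let the data $D$, including the random seed, have law $P_\xi$. Write $I$ for the mutual information between $\xi$ and $D$. Then
\begin{align}\label{eq:info}
\E\|\E(\xi\mid D)\|^2\le2I\le\sum_{j=1}^d\E\,\KL(P_\xi,P_{\xi^{(j)}}).
\end{align}
The first inequality is Pinsker's inequality for each coordinate, combined with the independence of the coordinates. For the second, the logarithmic Sobolev inequality on the cube \citep[Theorem 5.1]{boucheron2013} states that $\mathrm{Ent}(g^2)\le\frac12\sum_j\E\{g(\xi)-g(\xi^{(j)})\}^2$. Apply it with $g^2$ the density of $P_\xi$ at a fixed data point, integrate over that point, and bound squared Hellinger distance by $\KL$.

Fix $\theta_0=(\alpha_0,\bb_0)\in\Theta$ with $\|\bb_0\|<B$, and write $\ell_0$ and $p_0$ for $\ell_{\theta_0}$ and $p_{\theta_0}$. For $\eps\le1$ put
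\[
\Delta=\eps\xi/\sqrt d,\qquad t=\Delta\trans\z,\qquad p_\xi=\sigma(\ell_0+t).
\]

\begin{lemma}\label{lem:bayes}
Every $\wh p$ based on $D$ satisfies
\[
\E\,\ex(p_\xi,\wh p)\ge\tfrac12\eps^2\big\{\E\sigma'(\ell_0)-\|\bb_0\|^2/d-K\eps-KI/d\big\}.
\]
\end{lemma}

\noindent\emph{Proof.} The left side is minimized by $\bar p=\E(p_\xi\mid D)$, for which it equals $\E\,\ex(p_\xi,p_0)-\E\,\ex(\bar p,p_0)$. By \eqref{eq:taylor} and \eqref{eq:stein}, the first term is at least $\frac12\eps^2\{\E\sigma'(\ell_0)-\|\bb_0\|^2/d\}-K\eps^3$. Put $\bar\Delta=\E(\Delta\mid D)$. Then $|\bar p-p_0|\le|\bar\Delta\trans\z|+\E(t^2\mid D)$ and $\kl(\bar p,p_0)\le(\bar p-p_0)^2/\sigma'(\ell_0)$. Since $\E\{\sigma'(\ell_0)^{-2}\}\le K$, the Cauchy--Schwarz inequality gives $\ex(\bar p,p_0)\le K(\|\bar\Delta\|^2+\eps^4)$. By \eqref{eq:info}, $\E\|\bar\Delta\|^2\le2\eps^2I/d$.\done

\paragraph{Step 1: a surrogate that almost ignores $\xi$.}
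Assume $\log N\le d$, so that $\E\max_i\|\z_i\|^2\le Kd$. Fix $0<v<w<w(\theta_0)$. Constants may now depend on these choices, but not on $d$. Put
\[
q_\xi=\sigma\{\ell_0-w+\min(t+v,0)\}.
\]
The log odds of $p_\xi$ exceed those of $q_\xi$ by $g(t)=\max(w+t,w-v)>0$, so the surrogate is positive-only. Also $\E q_\xi\ge\E\sigma(\ell_0-w)-\eps$ and $\E p_\xi\le\E p_0+\eps$. Because $w<w(\theta_0)$, Conditions (C2) and (C3) hold for all $\eps$ below a constant. Given $S=0$, the log odds of $Y=1$ are
\begin{align}\label{eq:logodds}
\log\frac{p_\xi-q_\xi}{1-p_\xi}=\ell_0+t+\log\{1-e^{-g(t)}\}-\log\{1+e^{\ell_0+t-g(t)}\}.
\end{align}
This is Lipschitz in $t\in\mathbb R$, with constant at most $2+1/(w-v)$.

Let $\eps^2\le v^2/(2L)$, so that $\eps\le v$. We bound the right side of \eqref{eq:info} by the chain rule. Reversing $\xi_j$ changes $t$ by $2\eps|z_j|/\sqrt d$. By \eqref{eq:taylor} and \eqref{eq:logodds}, measuring subject $i$ contributes at most $K\eps^2z_{ij}^2/d$, whichever rule selected it. Summed over $j$, all measurements contribute at most $KC\eps^2\,\E\max_i\|\z_i\|^2/d\le KC\eps^2$.

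The surrogate probability changes only if $t<-v$ before or after the reversal. Given $\xi$, the variable $G=t/\eps$ is standard normal, and $\E(Z_j^2\mid G)=1-1/d+G^2/d\le G^2$ when $|G|\ge1$. So each of the $N$ surrogates contributes, for each $j$, at most
\[
\frac{\eps^2}{d}\,\E(G^2;\,G>v/\eps)\le\frac{\eps v}{d}\,e^{-v^2/(2\eps^2)}\le\frac{\eps v}{d}\,e^{-L}\le\frac{\eps v}{N}.
\]
Hence $I\le K(d\eps+C\eps^2)$, and Lemma \ref{lem:bayes} gives
\begin{align}\label{eq:lower}
R\ge\tfrac12\eps^2\big\{\E\sigma'(\ell_0)-\|\bb_0\|^2/d-K\eps-KC\eps^2/d\big\}.
\end{align}
Taking $\bb_0=\0$ and $\eps^2$ a small multiple of $\min(d/C,1/L)$, we obtain
\begin{align}\label{eq:lower1}
R\ge\min(d/C,1/L)/K.
\end{align}
If $S\equiv0$, the surrogates contribute nothing and the restriction $\eps^2\le v^2/(2L)$ is not needed. This proves the last statement of Theorem \ref{th:rate}.

Under the hypotheses of Theorem \ref{th:constant}, $L\to\infty$ and $L=o(d)$. Thus $d\to\infty$, and eventually $\log N\le L+\log d\le d$. With $\eps^2=v^2/(2L)$, \eqref{eq:lower} gives $\liminf LR\ge v^2\,\E\sigma'(\ell_0)/4$. Let $v$ and $w$ increase to $w(\theta_0)$, and take the supremum over $(\alpha_0,\|\bb_0\|)$. This completes the proof of Theorem \ref{th:constant}.

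\paragraph{Step 2: a surrogate shared by many slopes.}
Assume $\log N\le\min(d,e^{\sqrt C})$. In view of \eqref{eq:lower1}, Theorem \ref{th:rate} will follow from $R\ge\min(d/C,C^{-1/2})/K$. Let $M=\lceil e^{A\sqrt C}\rceil$ for a large constant $A$. If $d<24\log M$, then $1/L\ge1/(2d)\ge d/(KC)$, and \eqref{eq:lower1} suffices. So assume $d\ge24\log M$.

Take $\bb_0=\0$ and $\eps^2=v^2/(4\log M)$. Draw a codebook $\xi^1,\dots,\xi^M$ independently and uniformly from the cube. Put $\bb^l=\eps\xi^l/\sqrt d$ and
\[
\mathcal Z_0=\Big\{\z:\min_l\z\trans\bb^l\ge-v\Big\},\qquad q=\sigma(\alpha_0-w)1_{\mathcal Z_0}.
\]
For every codebook, $\Pr(\Z\notin\mathcal Z_0)\le Me^{-v^2/(2\eps^2)}=1/M$. So for large $A$, each pair $(p_{\xi^l},q)$ satisfies (C2) and (C3). Let the truth be $p_{\xi^J}$, with $J$ uniform on $\{1,\dots,M\}$. We show by a soft covering argument \citep{cuff2016} that no design recovers $J$.

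We may assume that only subjects with $s_i=0$ are measured, each at most once. A \emph{history} $h$ is a sequence of at most $C$ triples $(i,\tau,y)\in\{1,\dots,N\}\times\{0,1\}^2$, where $\tau$ will record whether $\z_i\in\mathcal Z_0$. There are at most $(5N)^C$ histories. Given the covariates, define $P_\xi(h)$ for every $\xi$ in the cube as the product of the Bernoulli probabilities of the values $y$. The log odds are $\alpha_0+t$ when $\tau=0$ and \eqref{eq:logodds} when $\tau=1$, with $t=\eps\xi\trans\z_i/\sqrt d$. Put
\[
\bar P(h)=\E_\xi P_\xi(h),\qquad\Lambda_\xi(h)=\frac{P_\xi(h)}{\bar P(h)},\qquad\Lambda'_\xi(h)=\Lambda_\xi(h)\,1\{\Lambda_\xi(h)\le M^{1/4}\}.
\]
These functions do not depend on the codebook. For large $A$, each of the following events has probability at least $0.9$:
\begin{enumerate}
\item[(a)] $\max_i\|\z_i\|^2\le Kd$;
\item[(b)] $\|\bb^l-\bb^{l'}\|\ge\eps$ for all $l\ne l'$;
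\item[(c)] $M^{-1}\sum_l\Lambda'_{\xi^l}(h)\ge\E_\xi\Lambda'_\xi(h)-0.1$ for all histories $h$.
\end{enumerate}
For (a) this is Markov's inequality. By Hoeffding's inequality, (b) fails with probability at most $M^2e^{-d/8}\le1/M$, and (c) fails with probability at most $(5N)^Ce^{-\sqrt M/50}$. The last quantity is small because $\log N\le e^{\sqrt C}$.

Condition on the codebook, the pairs $(s_i,\z_i)$ and the seed, with (a)--(c) holding. The index $J$ is still uniform. The procedure is now a decision tree. Let $\mathcal H$ be its set of complete histories, with $\tau=1_{\mathcal Z_0}(\z_i)$ in each triple. For every $\xi$ in the cube, $P_\xi$ is a probability distribution on $\mathcal H$, and $P_{\xi^J}$ is the actual law of the history given $J$.

Consider first the auxiliary experiment in which $\xi$ is uniform on the whole cube and $h\sim P_\xi$. As in Step 1, \eqref{eq:info} and (a) give $\E\log\Lambda_\xi(h)\le KC\eps^2\le K\sqrt C/A$, with $K$ free of $A$. The negative part of $\log\Lambda_\xi(h)$ has mean at most one. By Markov's inequality, for large $A$,
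\[
\sum_{h\in\mathcal H}\bar P(h)\,\E_\xi\Lambda'_\xi(h)=\Pr\{\Lambda_\xi(h)\le M^{1/4}\}\ge1-\frac{4(K\sqrt C/A+1)}{A\sqrt C}\ge0.9.
\]
By (c), in the actual experiment $\Pr\{\Lambda_{\xi^J}(h)\le M^{1/4}\}\ge0.8$. On the other hand, any estimate $\wh J(h)$ satisfies
\[
\Pr\{\wh J=J,\ \Lambda_{\xi^J}(h)\le M^{1/4}\}\le M^{-1}\sum_{h\in\mathcal H}\bar P(h)M^{1/4}\le0.1.
\]
Hence $\Pr(\wh J\ne J)\ge0.7$.

Let $\wh J$ index the function $p_{\xi^l}$ nearest to $\wh p$ in $L_2$. Integration by parts gives $\E(\Z p_{\xi^l})=\bb^l\,\E\sigma'(\alpha_0+\eps G)$. By Bessel's inequality and (b), the functions $p_{\xi^l}$ are therefore $\eps/K$-separated in $L_2$. So $\wh J\ne J$ implies $\ex(p_{\xi^J},\wh p)\ge\eps^2/K$. Since (a)--(c) hold together with probability at least $0.7$, we obtain $R\ge\eps^2/K\ge C^{-1/2}/K$. This completes the proof of Theorem \ref{th:rate}.

\paragraph{Step 3: false positives.}
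Use $p_\xi$ as in Lemma \ref{lem:bayes}, with $q=\sigma(\ell_0-w)$ for every $\xi$. If $\eps^2\le w^2/\{2\log(1/\eta)\}$, then $\Pr(S=1,Y=0)\le\Pr(t<-w)\le\eta$. Also $\Pr(S=Y=1)\ge\E\sigma(\ell_0-w)-\eps$, so the sensitivity is at least $\nu$ for small $\eps$. The pairs $(s_i,\z_i)$ are independent of $\xi$, so $I\le C\log2$ for every $N$. When $C/d\to0$, Lemma \ref{lem:bayes} gives
\[
R_\eta\ge\tfrac12\eps^2\{\E\sigma'(\ell_0)-K\eps-o(1)\}.
\]
For fixed $\eta$, a small fixed $\eps$ proves $\liminf R_\eta>0$. For the exact constant, split the sequence into two parts. Where $\eta>d/N$, we have $L_\eta\sim\log(1/\eta)$, and we take $\eps^2=w^2/\{2\log(1/\eta)\}$ and optimize over $w$ and $\theta_0$ as in Step 1. Where $\eta\le d/N$, we have $L_\eta\sim L$ and $R_\eta\ge R$, so Theorem \ref{th:constant} applies. This completes the proof of Theorem \ref{th:false}.\done

\subsection{Proof of Theorem \ref{th:discrete}}

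Let $\mathbb B_1$ and $\mathbb B_2$ be the unit balls of $\ell_1^d$ and $\ell_2^d$. For finite $T\subset\mathbb R^d$, put $\omega(T)=\E\max_{\bb\in T}\bb\trans\xi$, with $\xi$ uniform on the cube. We use the Sudakov minoration for Bernoulli processes of \citet{talagrand1993}: for a universal $K_0$ and every $\eps>0$, the set $T$ is covered by at most $\exp\{K_0^2\omega(T)^2/\eps^2\}$ translates of $\eps\mathbb B_2+K_0\omega(T)\mathbb B_1$.

By Chebyshev's inequality, $\Pr(S=1)\ge u:=\frac34\nu\sigma(a_1-2B)$. Let
\[
M=\big\lceil\exp\big[\min\{L/2,\ (C/\log(2d))^{1/2}\}\big]\big\rceil.
\]
We may assume that $M$ exceeds a large constant, since otherwise the predictor $1/2$ suffices. Let $\F$ consist of the functions $\sigma(a_2+\bb\trans\z)$ with $\bb$ in an $M^{-2}$-net of $B\mathbb B_2$, and identify each function with its slope. Let $\T$ consist of the $M$-element sets with $\E\min_Tf\le u/2$. Lemma \ref{lem:screen} applies with $\gamma=u/4$, $\delta=1/M$, and $f^*$ the net point nearest to the true slope.

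Let $T$ be an $M$-element subset of a free set, and put $F(\z)=\max_{\bb\in T}(-\bb\trans\z)$. Since $\E\sigma(a_2-F)>u/2$, we have $\Pr(F\le K)\ge u/4$. Let $\wh\bb(\z)$ be a maximizer. Given all coordinates but the $j$th, the variance of $F$ is at most $4b_0^2$ times the conditional mean of $\wh\beta_j^2$. For a bounded coordinate this holds because resampling it lowers $F$ by at most $2b_0|\wh\beta_j|$. For a normal coordinate it follows from the Gaussian Poincar\'e inequality. The Efron--Stein inequality \citep[Chapter 3]{boucheron2013} gives $\V(F)\le4b_0^2B^2$, and hence $\E F\le K$.

Put $c=1/(3b_0)$, so that $\E|Z_j|\ge2c$. The conditional mean of $-Z_j$ given $1\{Z_j>0\}$ is a centered two-valued variable with no mass in $(-c,c)$. Therefore $\E\phi(-Z_j)\ge\E\phi(c\xi_j)$ for every convex $\phi$. Replacing the coordinates one at a time gives $c\,\omega(T)\le\E F\le K$.

With $\eps^2=K/\log M$, Talagrand's theorem covers $T$ by fewer than $M$ translates of $\eps\mathbb B_2+K\mathbb B_1$. So two points of $T$ differ by an element of $\mathbb D=2\eps\mathbb B_2+2K\mathbb B_1$. A maximal subset of a free set with no pairwise difference in $\mathbb D$ thus has fewer than $M$ points, and its translates of $\mathbb D$ cover the free set. By Maurey's empirical method \citep[Theorem 0.0.2]{vershynin2018}, $2K\mathbb B_1$ has an $\eps$-net of size at most $(2d)^{\lceil4K^2/\eps^2\rceil}$. Adding an $\eps$-grid for the intercept, we obtain a list with $\log|\mathcal L|\le K\log M\log(2d)$. By \eqref{eq:taylor}, with probability at least $1-3/M$ it contains a function with excess loss at most $K/\log M$. The upper bound follows from \eqref{eq:mixture}.

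For the lower bound, choose $w\in(0,B]$ with $\sigma(a_1-w)\ge\nu\sigma(a_1+w)$. The $d$ functions $\sigma(a_1+wz_j)$ are $1/K$-separated in $L_2$, and each satisfies (C2) and (C3) with $q\equiv\sigma(a_1-w)$. The counting argument for Theorem \ref{th:general}(ii) applies.\done

\subsection{Proof of Theorem \ref{th:poly}}

The excess loss is bounded on $\Theta$, so we may assume that $k$ exceeds a large constant. As before, $C\le N/2$ and $\Pr(S=1)\ge u$.

Let $\mathrm{He}_m$ be the probabilists' Hermite polynomials. Let $H_m(\z)$ be the symmetric tensor with $\langle H_m(\z),e^{\otimes m}\rangle=\mathrm{He}_m(e\trans\z)/\sqrt{m!}$ for all unit vectors $e$. Flatten $\E\{SH_m(\Z)\}$ into a matrix with $d$ rows, and join these matrices for $m=1,\dots,k$ to form $\mathbf A$. Bessel's inequality gives $\|\mathbf A\|_F^2\le\E q^2\le1$. Let $\wh{\mathbf A}$ be the sample version from the first $N-C$ subjects. Since $\E\|H_m(\Z)\|_F^2=\binom{d+m-1}{m}\le d^m$,
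\[
\E\|\wh{\mathbf A}-\mathbf A\|_F^2\le2kd^k/N\le4^{-k}.
\]
Thus $\|\wh{\mathbf A}-\mathbf A\|_F\le2^{-k/2}$ with probability at least $1-2^{-k}$. We work on this event.

Let $V$ be spanned by the leading $\min(2^k,d)$ left singular vectors of $\wh{\mathbf A}$. Every singular value of $\mathbf A$ after the first $2^k$ is at most $2^{-k/2}$. By Weyl's inequality, each unit vector $e\perp V$ has $\|e\trans\mathbf A\|\le3\cdot2^{-k/2}$. The coefficients $c_m=\E\{q(\Z)\mathrm{He}_m(e\trans\Z)\}/\sqrt{m!}$ therefore satisfy
\[
c_0\ge u,\qquad\sum_{m=1}^kc_m^2\le9\cdot2^{-k},\qquad\sum_{m\ge0}c_m^2\le1.
\]
Put $a=\sqrt{k/6}$, so that $a^{2m}/m!\le2^{-m}$ for $m>k$. The Hermite generating function and the Cauchy--Schwarz inequality give
\begin{align*}
\E\,q(\Z-ae)&=\E\big\{q(\Z)\exp(-a\,e\trans\Z-a^2/2)\big\}=\sum_{m\ge0}c_m\frac{(-a)^m}{\sqrt{m!}}\\
&\ge u-3\cdot2^{-k/2}\exp(k/12)-2^{-k/2}\ge u/2.
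\end{align*}
On the other hand, $q\le p\le\exp(\ell_\theta)$ gives $\E\,q(\Z-ae)\le\exp(a_2+B^2/2-a\,e\trans\bb)$. Hence $e\trans\bb\le K/\sqrt k$ for every unit vector $e\perp V$, that is, $\mathrm{dist}(\bb,V)^2\le K/k$. Apply Lemma \ref{lem:fit} to the last $C$ subjects. The complementary event adds at most $K2^{-k}$ to the risk.\done

\end{document}
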